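# A Short Proof of the Bernstein Relaxation for Chance Constrained Classification

Claude

*Autonomous unpublished manuscript*

**Abstract** Ben-Tal, Bhadra, Bhattacharyya and Saketha Nath gave a second order cone constraint which implies a classification chance constraint, for independent features with known bounds on their ranges, means and second moments. Their proof quotes Bennett's extremal bound on the moment generating function and then estimates that bound by a separate computation. This note gives a short, self-contained proof with the same constants. Both steps follow from one first order linear differential equation and the inequality $e^x\ge 1+x$. The original statement is false in one degenerate boundary case. We isolate that case and prove the correct conclusion for it.

**Keywords** Chance constraints · Bernstein approximation · Bennett's lemma · Maximum-margin classification

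## 1 Introduction

When a training point is observed with noise, it is natural to ask that a classifier meet its margin requirement on that point with probability at least $1-\varepsilon$. This requirement is in general not convex, and the noise distribution is rarely known. The main result of Ben-Tal, Bhadra, Bhattacharyya and Saketha Nath [1, Theorem 1] addresses both difficulties for independent features. It gives a convex sufficient condition involving only bounds on the range, mean and second moment of each feature. The classifiers proposed in [1] are all built on it.

The substance of the theorem lies in two inequalities for a random variable $Y\in[-1,1]$ with mean $m$ and $\mathbf E[Y^2]\le\tau^2\le1$:

$$\mathbf E[e^{tY}]\ \le\ g(t)\ \le\ e^{mt+t^2/2}.$$

Here $g$ is an explicit combination of two exponentials, and the coefficients of the convex constraint are defined through it. The first inequality makes the constraint safe. The second shows that its coefficients exist.

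The idea of this note is to work with the differential equation of $g$. For $t\ge0$ and $m<1$, it reads $g-g'=(1-m)e^{at}$ for a suitable constant $a$. A tangent line to the exponential shows that $\mathbf E[e^{tY}]$ satisfies the same relation with "$\ge$". Integrating gives the first inequality, and differentiating the equation leads to the second. Table 1 lists what this replaces.

**Table 1** Steps of the existing proof and of the present one.

| Step | Existing proof, with the quoted lemma filled in | Present proof |
|---|---|---|
| Pointwise estimate | Construct a parabola for each $t$ and prove that it lies above $e^{ty}$ | $e^x\ge1+x$ |
| First inequality | Check the sign of its leading coefficient and match the moments of a two-point law | Integrate the differential inequality |
| Second inequality | Compute and estimate $(\log g)''$, or invoke Hoeffding's lemma | Differentiate the equation of $g$ |
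| Tail bound | Minimize a quadratic, with sign cases | Substitute one value |

Section 1.1 reviews earlier arguments. Section 2 states and proves the theorem and discusses the boundary case in which the statement in [1] needs correction. Section 3 concludes.

### 1.1 Review of Earlier Proofs

Theorem 1 of [1] specializes the Bernstein approximation schemes of Nemirovski and Shapiro [12] and of Ben-Tal, El Ghaoui and Nemirovski [2]. Its proof quotes the bound $\mathbf E[e^{tY}]\le g(t)$ from these sources. That bound is due to Bennett [3]. Jacquet and Zorgati [8] also quote it, and apply it to classification without the subsequent quadratic relaxation.

The standard proof of Bennett's bound uses a parabola which is tangent to $e^{ty}$ at one point and meets it again at $y=1$. One must show that the parabola dominates the exponential for $y\le1$. This can be done by examining where their difference is convex and where it is concave [13, Appendix 2.A]. It can also be deduced from the monotonicity of $(e^x-1-x)/x^2$, the fact behind the usual Bennett inequality [4, 10]. The shortest earlier route to the theorem known to us combines such an argument with Hoeffding's lemma [7] for the extremal two-point law. The proof below needs neither the parabola nor the two-point law.

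Its individual devices are classical.

- Bounding the derivative of a Laplace transform by convexity under a size-biased law, and then integrating, is the method of Janson's lower tail inequality [9]. We apply that idea to $1-Y$.
- Tangent-line estimates of weighted expectations are studied by Merhav [11].
- Written in terms of $1-Y$, Bennett's bound is a moment bound on a Laplace transform, a subject treated in [5, 6].
- Bounding the second derivative of a logarithmic moment generating function is Hoeffding's method [7], and the last step is the usual exponential Markov argument.

Thus no inequality in this note is claimed as new. The contribution is the shorter derivation.

## 2 The Convex Relaxation and its Proof

The theorem concerns one datapoint at a time, so we omit the datapoint index used in [1]. Let $X=[X_1\dots X_n]^\top$ have independent coordinates and label $y\in\{-1,1\}$. The available information is:

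**Support** $l_j\le X_j\le u_j$.

**1st Moment** $\mu_j^-\le\mathbf E[X_j]\le\mu_j^+$.

**2nd Moment** $\mathbf E[X_j^2]\le\sigma_j^2$.

For a hyperplane $(\mathbf w,b)$ and a slack $\xi$, the chance constraint is

$$\mathrm{Prob}\big(y(\mathbf w^\top X-b)\le1-\xi\big)\le\varepsilon. \tag{1}$$

We now recall the coefficients of the relaxation. Put $c_j=(l_j+u_j)/2$ and $s_j=(u_j-l_j)/2$. When $s_j>0$, normalize by

$$Y_j=\frac{X_j-c_j}{s_j}\in[-1,1],\qquad m_j^\pm=\frac{\mu_j^\pm-c_j}{s_j}.$$

Let $\tau_j\in[0,1]$ be any number with $\mathbf E[Y_j^2]\le\tau_j^2$. The information above supplies the value

$$\tau_j^2=\min\Big\{1,\ \big(\sigma_j^2+c_j^2-2\min[c_j\mu_j^-,c_j\mu_j^+]\big)/s_j^2\Big\}.$$

For $|m|\le\tau\le1$, $m<1$ and $t\ge0$, define

$$g_{m,\tau}(t)=\frac{(1-m)^2e^{at}+(\tau^2-m^2)e^t}{1-2m+\tau^2},\qquad a=\frac{m-\tau^2}{1-m}. \tag{2}$$

Complete the definition by $g_{1,1}(t)=e^t$ for $t\ge0$, and by $g_{m,\tau}(t)=g_{-m,\tau}(-t)$ for $t<0$. These functions are positive. Let $\nu_j$ be the least $k\ge0$ such that

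$$\log g_{m,\tau_j}(t)\le\max[m_j^-t,m_j^+t]+\frac{k^2t^2}{2}\qquad\forall\,t\in\mathbb R,\ \ \forall\,m\in[m_j^-,m_j^+]\cap[-\tau_j,\tau_j]. \tag{3}$$

These are the definitions (12)–(14) of [1], where $m_j^\pm$ and $\tau_j$ are written $\hat\mu_{ij}^\pm$ and $\hat\sigma_{ij}$. There it is assumed without loss of generality that $|m_j^\pm|\le\tau_j$, which makes the intersection in (3) redundant. For a constant feature ($s_j=0$), set $\nu_j=0$.

### 2.1 Relaxation using Support and Moment Bounds

**Theorem 1** *Let $X_1,\dots,X_n$ be independent and satisfy the support and moment bounds above. Then each $\nu_j$ exists and lies in $[0,1]$. Let $0<\varepsilon<1$, $\kappa=\sqrt{2\log(1/\varepsilon)}$ and $\Sigma=\mathrm{diag}(s_1\nu_1,\dots,s_n\nu_n)$. Suppose that $(\mathbf w,b,\xi)$ satisfies the convex constraint*

$$\underbrace{1-\xi+yb+\sum_j\max[-y\mu_j^-w_j,\,-y\mu_j^+w_j]}_{-d}\ +\ \kappa\underbrace{\|\Sigma\mathbf w\|_2}_{q}\ \le\ 0. \tag{4}$$

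*Then the chance constraint (1) holds, provided $d$ and $q$ are not both zero. If $d=q=0$, then $y(\mathbf w^\top X-b)\ge1-\xi$ almost surely.*

*Proof* The left side of (4) is convex, being a sum of an affine function, maxima of linear functions and a seminorm. The remaining assertions rest on the following lemma.

**Lemma 1** *Let $Y\in[-1,1]$ satisfy $\mathbf E[Y]=m$ and $\mathbf E[Y^2]\le\tau^2$, where $0\le\tau\le1$. Then*

$$\mathbf E[e^{tY}]\le g_{m,\tau}(t)\le e^{mt+t^2/2}\qquad\forall\,t\in\mathbb R.$$

*Proof* Replacing $(Y,m,t)$ by $(-Y,-m,-t)$ if necessary, we may take $t\ge0$. If $m=1$, then $Y=1$ almost surely and the claim is immediate, so let $m<1$. Write $g=g_{m,\tau}$ and $M(t)=\mathbf E[e^{tY}]$. The denominator in (2) equals $(1-m)(1-a)$, so

$$g-g'=(1-m)e^{at},\qquad g(0)=1. \tag{5}$$

The definition of $a$ gives $\mathbf E[(1-Y)(Y-a)]=\tau^2-\mathbf E[Y^2]\ge0$. Since $Y$ is bounded, we may differentiate $M$ under the expectation. Using $1-Y\ge0$ and $e^{tY}\ge e^{at}\big(1+t(Y-a)\big)$, we get

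$$M-M'=\mathbf E\big[(1-Y)e^{tY}\big]\ \ge\ e^{at}\,\mathbf E\big[(1-Y)\big(1+t(Y-a)\big)\big]\ \ge\ (1-m)e^{at}=g-g'.$$

Hence $e^{-t}(g-M)$ has a nonnegative derivative. It vanishes at $0$, so $M\le g$.

For $h=\log g$, equation (5) reads $1-h'=(1-m)e^{at-h}>0$. In particular, $h(0)=0$ and $h'(0)=m$. Also $a\ge-1$, because $\tau\le1$. Differentiating therefore gives

$$h''=(1-h')(h'-a)\le(1-h')(h'+1)\le1,$$

and so $h(t)\le mt+t^2/2$. This proves Lemma 1. □

We return to the theorem. Applied to the constants $Y=m$ with $|m|\le\tau_j$, the lemma shows that $k=1$ satisfies (3). The set of $k\ge0$ satisfying (3) is closed, so $\nu_j$ exists and is at most $1$.

Put $t_j=-yw_js_j$ and

$$Z=\sum_j\big(-yw_jX_j-\max[-y\mu_j^-w_j,-y\mu_j^+w_j]\big)=\sum_{j:\,s_j>0}\big(t_jY_j-\max[m_j^-t_j,m_j^+t_j]\big).$$

The event in (1) is $\{Z\ge d\}$, and $q^2=\sum_j\nu_j^2t_j^2$. For $\alpha,\delta>0$, Markov's inequality, independence, Lemma 1 and (3) give

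$$\mathrm{Prob}(Z\ge\delta)\le e^{-\alpha\delta}\,\mathbf E[e^{\alpha Z}]\le e^{-\alpha\delta}\prod_je^{\alpha^2\nu_j^2t_j^2/2}=e^{-\alpha\delta+\alpha^2q^2/2}. \tag{6}$$

Constraint (4) says that $\kappa q\le d$. If $d>0$, take $\delta=d$ and $\alpha=\kappa^2/d$. Then $\alpha q\le\kappa$, so

$$\mathrm{Prob}(Z\ge d)\le e^{-\kappa^2+\kappa^2/2}=\varepsilon.$$

Otherwise $d=q=0$. Letting $\alpha\to\infty$ in (6) gives $\mathrm{Prob}(Z\ge\delta)=0$ for every $\delta>0$. Thus $Z\le0$ almost surely, which is the last assertion of Theorem 1. □

### 2.2 Note on the Boundary Cases

The statement in [1] asserts (1) also when $d=q=0$, and there it is false. Take $\mathbf w=0$, $b=0$ and $\xi=1$. Then (4) holds with equality, but the event in (1) is $\{0\le0\}$, which has probability one. The proof in [1] observes that a strict inequality is needed when $q=0$, but its final condition omits this requirement.

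The correction does not affect the classifiers, because in the exceptional case the margin requirement holds almost surely. In particular, under the assumptions of Theorem 1, constraint (4) always implies

$$\mathrm{Prob}\big(y(\mathbf w^\top X-b)<1-\xi\big)\le\varepsilon.$$

The endpoint values of $\varepsilon$ need no further work. For $\varepsilon=1$, (1) is trivial. For $\varepsilon=0$, $\kappa$ is infinite, and (4) is to be read as $q=0$ and $d\ge0$. It then holds for every $\varepsilon\in(0,1)$, and the conclusions of Theorem 1 follow by letting $\varepsilon\downarrow0$.

## 3 Conclusions

For independent features with bounds on range, mean and second moment, the Bernstein relaxation of [1] has been proved with its original coefficients, and its one false boundary case has been corrected. The proof uses only elementary calculus and Markov's inequality. The simplification comes from equation (5), which yields both the bound on the moment generating function and the existence of the coefficients.
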